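# Can the Exponential Mechanism on a Line Be Made Truthful without Money?

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao (ITCS '13) showed that the Exponential Mechanism is not truthful for the game of placing one facility on a line. He proposed instead to take the median of a perturbed histogram, which is private and truthful but loses about $\sqrt n$ in social welfare with $n$ players. The loss of the Exponential Mechanism does not grow with $n$. We ask whether it can be repaired, without payments, so as to keep this efficiency.

We show that it can. We give a moneyless mechanism that is $\varepsilon$-differentially private, is exactly truthful in expectation, and loses $O(1/\varepsilon)$ in social welfare for any number of players. This is optimal even among private mechanisms that ignore incentives. The mechanism is defined by prescribing the expected distance from the facility to every point of the line. Our main technical result is an inequality for log-concave densities, which shows that a lottery with these expected distances exists.

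We also show that every private mechanism that is truthful for each fixing of its coins loses $\Omega(\sqrt{n/\varepsilon})$. The earlier mechanisms are of this kind, so no variation on them can achieve our bound.

## 1 Introduction

A town wants to build a facility on a road and asks its residents where they live. Each resident wants the facility nearby, may lie in order to bring it closer, and does not want the final decision to reveal her address. The town wants to minimize the total distance travelled.

Without the privacy requirement, the median of the reports is optimal and truthful [13]. Without the incentive requirement, one can use the Exponential Mechanism of McSherry and Talwar [12]. Because total distance is a convex function of the location, it achieves $\varepsilon$-differential privacy with additive loss $O(1/\varepsilon)$ [3].

Xiao [17] used this game, which he called LINE-1-FAC, as his main example of the difficulty of meeting both requirements. He proved that the Exponential Mechanism can be manipulated for every $\varepsilon>0$. He then built a private, truthful, and efficient (PTE) mechanism by rounding the reports to a grid, adding a random number of fictitious players at each grid point, and taking the median. With $m$ grid points, rounding costs about $n/m$ and the fictitious players cost about $m/\varepsilon$. The resulting loss, $\tilde O(\sqrt{n/\varepsilon})$, is the best previous bound we know of for a moneyless PTE mechanism.

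**Repairing the Exponential Mechanism** Xiao's counterexample has one player at $0$ and another at $2/3$. The second player profits by reporting $1$, because this moves probability from her left to her right, where the outcomes are closer to her on average. However, the lie does not improve the outcome *conditioned* on its being to her left, nor conditioned on its being to her right. It helps only by changing the relative weight of the two sides.

The same is true of every manipulation of the Exponential Mechanism in this game, which suggests a question. Is there a lottery whose cost to each player depends only on her two conditional distributions, and not on their weights? Each player cuts the line at a different point, and one lottery must serve all of them. We show that there is such a lottery, and that it keeps the privacy and efficiency of the Exponential Mechanism up to constant factors.

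## 2 Our results

### 2.1 Our model

We work in the first framework of [17], where privacy is a requirement on the mechanism and is not a term in the players' utilities. There are no payments, and the mechanism cannot restrict who uses the facility. As in [17], a mechanism is *truthful* if no lie improves a player's expected utility, whatever the others report. It is *$\delta$-efficient* if its expected social welfare is always within $\delta$ of the optimum.

**Roadmap** Section 3 gives formal definitions. Section 4 constructs and analyzes the mechanism, and Section 5 proves the lower bound.

### 2.2 An optimal PTE mechanism

**Theorem 2.1.** *For every $\varepsilon\in(0,1]$ and every number of players, LINE-1-FAC has a moneyless mechanism that is $\varepsilon$-differentially private, truthful, and $O(1/\varepsilon)$-efficient.*

Privacy alone forces a loss of $\Omega(1/\varepsilon)$ when $n\ge1/\varepsilon$ (Proposition 3.1). Thus exact truthfulness costs only a constant factor in this game. Our constant is large, and we have not tried to optimize it.

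**The construction** Fix the reports and a point $x$. Draw $S_1$ from the Exponential Mechanism conditioned on lying to the left of $x$, and independently draw $S_2$ conditioned on lying to the right. Our mechanism outputs a random location $s$ such that, simultaneously for all $x\in(0,1)$,
$$\mathbb E|s-x|=\mathbb E\big[\max(x-S_1,\;S_2-x)\big].\tag{2.1}$$
Truthfulness is then easy, since any lie by a player at $x$ can only push $S_1$ and $S_2$ away from $x$.

The difficulty is existence. The left side of (2.1) is convex in $x$, so we must show that the right side is too, although $\mathbb E[x-S_1]$ and $\mathbb E[S_2-x]$ need not be. We prove a quantitative lower bound on its second derivative, and the same bound yields privacy.

**Application to finite sets of locations** Both [17] and Chen et al. [5] study the game in which types and outcomes are restricted to $m$ given points. Their bounds are at least linear in $m$. We remove this dependence.

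**Corollary 2.2.** *Let $\varepsilon\in(0,1]$ and $0=c_1<\dots<c_m=1$. The restriction of LINE-1-FAC to these types and outcomes has a moneyless, $\varepsilon$-differentially private, truthful, and $O(1/\varepsilon)$-efficient mechanism, where the implied constant is absolute.*

### 2.3 The cost of universal truthfulness

A mechanism is *universally truthful* if it is a distribution over deterministic truthful mechanisms. The facility location mechanisms of [17, 5] have this property, and we show that it accounts for their loss.

**Theorem 2.3** (Informal, see Theorem 5.1)**.** *Every moneyless, universally truthful, $\varepsilon$-differentially private mechanism for LINE-1-FAC loses $\Omega(\sqrt{n/\varepsilon})$ in social welfare.*

The bound also holds for approximate differential privacy, so Xiao's mechanism, with the best choice of grid, is optimal in its class up to logarithmic factors. Without privacy, the two notions of truthfulness achieve the same welfare in this game. With privacy and constant $\varepsilon$, their optimal losses differ by a factor of $\Omega(\sqrt n)$.

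### 2.4 Comparison with related work

#### 2.4.1 Private mechanisms

The closest works are [17] and [5]. Chen et al. refine the perturbed median to obtain pure differential privacy and loss $\tilde O(m)/\varepsilon$ on $m$ locations. Their mechanism remains truthful for players with small explicit privacy costs, which we do not claim for ours.

Two other repairs of the Exponential Mechanism are known, and each uses a resource that we lack. Huang and Kannan [10] make it truthful for every social welfare game by charging payments. Nissim, Smorodinsky, and Tennenholtz [14] mix it with a mechanism that restricts the players' later actions, and in doing so give up privacy. More recently, Fish et al. [9] studied private facility location on an interval, with welfare and fairness as their objectives rather than truthfulness.

#### 2.4.2 Randomized facility location

Equation (2.1) is related to the left–right–middle lottery of Procaccia and Tennenholtz [16], which Feldman and Wilf [8] generalized. If the extreme reports are $\alpha<\beta$, that lottery has expected distance $\frac12\max(x-\alpha,\beta-x)$ from each $x\in[\alpha,\beta]$. It is not private.

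Ehlers, Peters, and Storcken [7] characterize randomized rules that are unanimous and truthful for all single-peaked preferences. Our mechanism uses the fact that utility is linear in distance. Dobzinski and Dughmi [6] separated the two notions of truthfulness for computationally bounded auctions. Describing a distribution by the function $x\mapsto\mathbb E|s-x|$ is a classical device of potential theory [4].

## 3 Preliminaries

**The game** In LINE-1-FAC, player $i\in[n]$ has a type $t_i\in[0,1]$, the outcome is a point $s\in[0,1]$, and her utility is $-|t_i-s|$. The social welfare of $\underline t=(t_1,\dots,t_n)$ is $w(\underline t,s)=-\sum_i|t_i-s|$.

**Mechanisms** A moneyless mechanism $M$ maps each $\underline t$ to a random outcome. It is *truthful* if
$$\mathbb E|M(\underline t)-t_i|\le\mathbb E|M(\underline t^{-i},t')-t_i|\qquad\text{for all }\underline t,\ i,\ t'.$$
Randomized lies then do not help either. It is *$\delta$-efficient* if $\mathbb E[w(\underline t,M(\underline t))]\ge\max_sw(\underline t,s)-\delta$ for all $\underline t$.

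**Differential privacy** $M$ is *$(\varepsilon,\eta)$-differentially private* if $\Pr[M(\underline t)\in A]\le e^\varepsilon\Pr[M(\underline t^{-i},t')\in A]+\eta$ for all $\underline t,i,t'$ and measurable $A$. We omit $\eta$ when it is zero. For inputs differing in at most $j$ coordinates, induction gives
$$\Pr[M(\underline t)\in A]\le e^{j\varepsilon}\big(\Pr[M(\underline t')\in A]+j\eta\big).\tag{3.1}$$
The following bound is standard. We include a proof in Section A.1.

**Proposition 3.1.** *If $\varepsilon\le1$ and $n\ge1/\varepsilon$, every $\varepsilon$-differentially private, $\delta$-efficient mechanism for LINE-1-FAC has $\delta\ge1/(22\varepsilon)$.*

**Log-concave densities** Call a probability density $f$ on $[0,1]$ *admissible* if $\log f$ is finite, continuous, concave, and piecewise linear with finitely many pieces. We set $f=0$ outside $[0,1]$ and write $F$ for its distribution function. The Exponential Mechanism with parameter $\varepsilon_0$ has the admissible density $f_{\underline t}(s)\propto e^{\varepsilon_0w(\underline t,s)}$.

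**Fact 3.2** ([15, 1])**.**

1. *The convolution of two log-concave densities is log-concave.*
2. *If $p$ is a log-concave density and $P(r)=\int_r^\infty p$, then $P/p$ is non-increasing on the set where $p>0$.*

For $\theta\le1$ define the increasing function
$$\psi(\theta)=\int_0^1\frac{1-y}{1-\theta y}\,dy.$$
Jensen's inequality for the density $2(1-y)$, whose mean is $1/3$, and the geometric series give respectively
$$\psi(\theta)\ge\frac{3}{2(3-\theta)}\quad(\theta\le1),\qquad\psi(\theta)=\sum_{j\ge0}\frac{\theta^j}{(j+1)(j+2)}\quad(0\le\theta\le1).\tag{3.2}$$

**Lemma 3.3.** *Let $k>0$ and $\gamma\in\mathbb R$. Let $z$ be a measurable function on $[0,\infty)$ with bounded support, with $0\le z(r)\le ke^{-\gamma r}$ and $\int z=\rho>0$. Then $\theta=\gamma\rho/k$ is at most $1$, and $\int rz(r)\,dr\ge\psi(\theta)\rho^2/k$.*

The proof is in Section A.2.

## 4 An optimal PTE mechanism

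### 4.1 The repaired distribution

**Definition 4.1.** Let $f$ be admissible and $x\in[0,1]$. Draw $S_1$ and $S_2$ independently from $f$ conditioned on $[0,x]$ and on $[x,1]$ respectively, where conditioning on a single point gives that point. Put
$$L=x-S_1,\qquad R=S_2-x,\qquad U_f(x)=\mathbb E[\max(L,R)].$$

For $x\in(0,1)$, the densities and tails of $L$ and $R$ are, for $r\ge0$,
$$p(r)=\frac{f(x-r)}{F(x)},\quad P(r)=\frac{F(x-r)}{F(x)},\quad q(r)=\frac{f(x+r)}{1-F(x)},\quad Q(r)=\frac{1-F(x+r)}{1-F(x)}.$$
We use the following functions of $x$. Unmarked integrals are over $r\ge0$.
$$\begin{aligned}
a&=p(0),& b&=q(0),\\
\rho&=\Pr[L>R]=\textstyle\int Pq=\int p(1-Q),&\bar\rho&=1-\rho=\textstyle\int pQ=\int q(1-P),\\
X&=\mathbb E(L-R)^+=\textstyle\int P(1-Q),& Y&=\mathbb E(R-L)^+=\textstyle\int Q(1-P),\\
\mu&=\mathbb E\min(L,R)=\textstyle\int PQ,& k&=\textstyle\int pq.
\end{aligned}$$
All of them are positive, and $U_f=X+Y+\mu$. The distribution function of our mechanism will be
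$$G=\rho-\tfrac12aX+\tfrac12bY.\tag{4.1}$$

> Input: types $t_1,\dots,t_n\in[0,1]$ and a privacy parameter $\varepsilon\in(0,1]$. Set $\varepsilon_0=\varepsilon/4000$.
>
> 1. Let $f$ be the density on $[0,1]$ proportional to $e^{\varepsilon_0w(\underline t,s)}$, and define $G$ by (4.1).
> 2. Draw $u$ uniformly from $[0,1]$.
> 3. Output $\inf\{x\in(0,1):G(x)\ge u\}$, or $1$ if this set is empty.

**Algorithm 4.2.** The repaired Exponential Mechanism.

**Theorem 4.3.** *The mechanism $M$ of Algorithm 4.2 satisfies $\mathbb E|M(\underline t)-x|=U_{f_{\underline t}}(x)$ for all $\underline t$ and all $x\in[0,1]$. It is truthful and $\varepsilon$-differentially private. For all $\tau>0$,*
$$\Pr\Big[\max_sw(\underline t,s)-w(\underline t,M(\underline t))>\tau/\varepsilon_0\Big]\le\frac{3\tau}{e^\tau-1}.\tag{4.2}$$
*In particular, $M$ is $\pi^2/(2\varepsilon_0)$-efficient.*

This implies Theorem 2.1. Before proving it we record some elementary inequalities. Fact 3.2 gives $aP\le p$ and $bQ\le q$, and therefore
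$$a\rho\le k,\qquad b\bar\rho\le k,\qquad aX\le\rho,\qquad bY\le\bar\rho,\qquad a\,\mathbb EL\le1.\tag{4.3}$$
Let $\lambda$ be the right derivative of $\log f$ at $x$. By concavity, for all $y,r\ge0$,
$$p(y+r)\le e^{-\lambda r}p(y),\qquad q(y+r)\le e^{\lambda r}q(y).\tag{4.4}$$
Setting $y=0$ and integrating over $r$ shows that $-b\le\lambda\le a$.

Reflecting the interval exchanges $(p,a,\rho,X)$ with $(q,b,\bar\rho,Y)$, negates $\lambda$, and exchanges $G$ with $1-G$. We will use this symmetry several times.

Call $x\in(0,1)$ *regular* if it is neither $1/2$ nor a breakpoint of $\log f$. Only finitely many points are not regular.

**Lemma 4.4.** *For admissible $f$, the function $G$ is continuous on $(0,1)$ and $U_f'=2G-1$. At regular points $G$ has the continuous derivative*
$$g=2k-2a\rho-2b\bar\rho+ab\mu+a^2X+b^2Y-\tfrac\lambda2aX+\tfrac\lambda2bY.\tag{4.5}$$

**Lemma 4.5** (Main inequality)**.** *For every admissible $f$ and regular $x$, we have $g\ge k/50$.*

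We derive the theorem from these two lemmas, and prove the lemmas afterwards.

### 4.2 The mechanism is PTE

*Proof of Theorem 4.3.*

**Existence** By the two lemmas, $G$ is increasing on $(0,1)$. Let $\bar s$ be the mean of $f$. As $x\to0$ we have $\rho\to0$, $aX\le\rho\to0$, $b\to f(0)$, and $Y\to\bar s$. With the symmetric statement at $1$, this gives
$$G(0^+)=\tfrac12f(0)\,\bar s>0,\qquad1-G(1^-)=\tfrac12f(1)(1-\bar s)>0.\tag{4.6}$$
So the output $s$ has distribution function $G$ on $(0,1)$. It has density $g$ there, and atoms of masses (4.6) at the endpoints.

The function $x\mapsto\mathbb E|s-x|$ has derivative $2G-1=U_f'$ on $(0,1)$. Both it and $U_f$ are continuous on $[0,1]$, so they differ by a constant. This constant is zero, because
$$\mathbb E|s-0|+\mathbb E|s-1|=1=\bar s+(1-\bar s)=U_f(0)+U_f(1).$$

**Truthfulness** Suppose that a player of type $x$ reports $y$. Up to normalization, this multiplies $f(s)$ by $e^{\varepsilon_0(|s-x|-|s-y|)}$. At $s=x\pm r$ the exponent is $\varepsilon_0(r-|x\pm r-y|)$, which is non-decreasing in $r$ for either sign.

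Thus the lie reweights the distribution of $L$ by a non-decreasing function, and likewise that of $R$. Each becomes stochastically at least as large. They are independent, so $\mathbb E[\max(L,R)]$ cannot decrease, and this is the player's expected distance from the output.

**Efficiency** Let $s^*$ maximize $f$. The event in (4.2) is that the output $s$ satisfies $f(s)<e^{-\tau}f(s^*)$. By symmetry, it suffices to bound the part of this event to the right of $s^*$ by $\frac32\cdot\frac{\tau}{e^\tau-1}$. If this part is non-empty, it equals $(x,1]$, where $s^*<x<1$ and $f(x)=e^{-\tau}f(s^*)$. Its probability is
$$1-G(x)=\bar\rho+\tfrac12aX-\tfrac12bY\le\bar\rho+\tfrac12a\,\mathbb EL.$$
We show that $\bar\rho$ and $a\,\mathbb EL$ are each at most $\tau/(e^\tau-1)$.

Let $\ell=-\lambda>0$ and $\nu=\ell/a$. By (4.4), $1-P(r)\le(e^{\ell r}-1)/\nu$ and $Q(r)\le e^{-\ell r}$. Hence $Q\le1/(1+\nu(1-P))$. Also $-f'\le\ell f$ almost everywhere on $[s^*,x]$, so $\ell F(x)\ge f(s^*)-f(x)$, which says that $\nu\ge e^\tau-1$. Substituting $y=1-P(r)$,
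$$\bar\rho=\int pQ\le\int_0^1\frac{dy}{1+(e^\tau-1)y}=\frac{\tau}{e^\tau-1}.$$

The last inequality of (4.3), applied at the point $s^*$, gives $\int_0^{s^*}F\le F(s^*)^2/f(s^*)$. (This is trivial if $s^*=0$.) Therefore
$$\mathbb EL=\frac1{F(x)}\int_0^xF\le\frac{F(s^*)}{f(s^*)}+x-s^*.$$
Since $\log f$ lies above its chord on $[s^*,x]$,
$$F(x)\ge F(s^*)+\frac{1-e^{-\tau}}{\tau}f(s^*)(x-s^*)\ge\frac{1-e^{-\tau}}{\tau}f(s^*)\,\mathbb EL.$$
As $a=e^{-\tau}f(s^*)/F(x)$, we obtain $a\,\mathbb EL\le\tau/(e^\tau-1)$. This proves (4.2). The bound on the expected loss follows from $\int_0^\infty\frac{\tau\,d\tau}{e^\tau-1}=\pi^2/6$.

**Privacy** Let $f$ and $\tilde f$ come from inputs differing in one coordinate, and mark the quantities of $\tilde f$ with a tilde. The function $\log(\tilde f/f)$ is $2\varepsilon_0$-Lipschitz on $[0,1]$, so $|\tilde\lambda-\lambda|\le2\varepsilon_0$. A continuous ratio of two probability densities on an interval equals $1$ somewhere. Hence $\tilde f/f$, $\tilde p/p$, and $\tilde q/q$ all lie in $[e^{-2\varepsilon_0},e^{2\varepsilon_0}]$. In particular, the atoms (4.6) change by a factor of at most $e^{4\varepsilon_0}\le e^\varepsilon$.

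Now let $x$ be regular for both densities, and assume by symmetry that $\lambda\le0$. By (4.3) and $|\lambda|\le b$, the negative terms of (4.5) have total magnitude
$$2a\rho+2b\bar\rho+\tfrac{|\lambda|}2bY\le\tfrac92k.$$
By Lemma 4.5, the absolute values of all eight terms therefore sum to at most $g+9k\le451g$.

We pass from $g$ to $\tilde g$ in two steps. First replace every quantity except $\lambda$. Each of $k,\rho,\bar\rho,X,Y,\mu$ is a positive bilinear functional of $(p,q)$, while $a$ and $b$ are values of $p$ and $q$. So each term changes by a factor in $[e^{-8\varepsilon_0},e^{8\varepsilon_0}]$.

Then replace $\lambda$, which changes the sum by at most $\varepsilon_0|\tilde b\tilde Y-\tilde a\tilde X|$. Since $|L-R|\le1$, we have $\tilde a\tilde X\le\tilde a\tilde\rho\le\tilde k$, and likewise $\tilde b\tilde Y\le\tilde k$. Moreover $\tilde k\le e^{4\varepsilon_0}k\le50e^{4\varepsilon_0}g$. Altogether, using $\varepsilon_0\le1/4000$,
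$$|\tilde g-g|\le\big(451(e^{8\varepsilon_0}-1)+50\varepsilon_0e^{4\varepsilon_0}\big)g\le4000\,\varepsilon_0\,g=\varepsilon g.$$
Thus $\tilde g\le e^\varepsilon g$ almost everywhere. Together with the bound on the atoms, this proves privacy. ∎

### 4.3 The density is positive

*Proof of Lemma 4.4.* The functions $P(r)$ and $Q(r)$ are locally Lipschitz in $x$, uniformly in $r$, and vanish for $r\ge1$. We may therefore differentiate under the integral sign, using $\partial_xP=p-aP$ and $\partial_xQ=-q+bQ$ for almost every $r$. This gives
$$X'=2\rho-aX-b\mu,\qquad Y'=-2\bar\rho+bY+a\mu,\qquad\mu'=\bar\rho-\rho+(b-a)\mu.$$
Their sum is $U_f'=\rho-\bar\rho-aX+bY=2G-1$.

To differentiate $\rho$, define $(p,P)$ at a point $x_1$ and $(q,Q)$ at a separate point $x_2$. The function $\int Pq=\int p(1-Q)$ then has the continuous partial derivatives $\int(p-aP)q$ in $x_1$ and $\int p(q-bQ)$ in $x_2$. On the diagonal we obtain
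$$\rho'=2k-a\rho-b\bar\rho.$$
Finally, $a$ and $b$ are continuous, and at regular points $a'=a(\lambda-a)$ and $b'=b(\lambda+b)$. Substituting these derivatives into (4.1) yields (4.5). ∎

The idea for Lemma 4.5 is to study the density of $L-R$. It is log-concave, and it has a corner at $0$ whose size we can compute exactly. The corner forces extra decay on at least one side of $0$. By Lemma 3.3, this improves the lower bound on $X$ or on $Y$ by enough to outweigh the negative terms of (4.5).

*Proof of Lemma 4.5.* By symmetry assume $\lambda=-\ell\le0$. Put
$$\xi=\frac{a\rho}k,\qquad\zeta=\frac{b\bar\rho}k,\qquad\nu=\frac\ell a,\qquad\kappa=\frac\ell b,\qquad d=2-\xi-\zeta.$$
Then $\xi,\zeta,\kappa\in[0,1]$ and $\nu,d\ge0$. Since $(1-\xi)(1-\zeta)\ge0$, we also have $\xi\zeta\ge1-d$.

**Claim 4.6.** *There are $\sigma_L,\sigma_R\ge0$ with $\max(\sigma_L,\sigma_R)\ge\xi\zeta$ such that $\theta_L=\sigma_L-\nu\xi$ and $\theta_R=\sigma_R+\kappa\zeta$ are at most $1$, and*
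$$a^2X/k\ge\xi^2\psi(\theta_L),\qquad b^2Y/k\ge\zeta^2\psi(\theta_R).$$

Assume the claim for now. Under the probability density $pq/k$, the functions $aP/p$ and $bQ/q$ have means $\xi$ and $\zeta$. Both are non-increasing by Fact 3.2, so their covariance is non-negative. That is, $ab\mu/k\ge\xi\zeta$. Dividing (4.5) by $k$ and completing the square gives
$$g/k\ge\tfrac12d^2+e_L+e_R,\tag{4.7}$$
where
$$e_L=\xi^2\Big[\big(1+\tfrac\nu2\big)\psi(\theta_L)-\tfrac12\Big],\qquad e_R=\zeta^2\Big[\big(1-\tfrac\kappa2\big)\psi(\theta_R)-\tfrac12\Big].$$

Let $0\le y\le\min(1,\sigma_L)$. By (3.2), and because $(3-y)/2\ge1\ge\xi$,
$$\big(1+\tfrac\nu2\big)\psi(\theta_L)\ge\frac{3(1+\nu/2)}{2(3-y+\nu\xi)}\ge\frac3{2(3-y)}.$$
Consequently
$$e_L\ge\frac{\xi^2y}{2(3-y)}\qquad\text{whenever }0\le y\le\min(1,\sigma_L).\tag{4.8}$$
In particular $e_L\ge0$. We now consider the two cases given by the claim.

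**Case 1: $\sigma_L\ge\xi\zeta$.** Take $y=\max(0,1-d)$. Then $y\le\xi\zeta\le\xi$ and $d\ge1-y\ge0$, so (4.8) gives
$$\tfrac12d^2+e_L\ge\frac{(1-y)^2}2+\frac{y^3}{2(3-y)}=\frac{5y^2-7y+3}{2(3-y)}\ge\frac2{17}.$$
The last step is equivalent to $85y^2-115y+39\ge0$, and this quadratic has discriminant $-35$.

For $e_R$ we use $\theta_R\ge\kappa\zeta$ and the series in (3.2):
$$e_R\ge\sum_{j\ge1}\kappa^jh_j(\zeta),\qquad h_j(\zeta)=\frac{\zeta^{j+2}}{(j+1)(j+2)}-\frac{\zeta^{j+1}}{2j(j+1)}.$$
On $[0,1]$, the function $h_j$ is minimized at $\zeta_j=\frac{j+1}{2j}$, where its value is $-\zeta_j^{\,j+1}/(2j(j+1)(j+2))$. This value is $-1/12$ for $j=1$ and $-9/1024$ for $j=2$. For $j\ge3$ we have $\zeta_j^{\,j+1}\le16/81$, and $\sum_{j\ge3}\frac1{2j(j+1)(j+2)}=\frac1{48}$. Since $0\le\kappa\le1$, we conclude that
$$g/k\ge\frac2{17}-\frac1{12}-\frac9{1024}-\frac1{243}>0.021>\frac1{50}.$$

**Case 2: $\sigma_R\ge\xi\zeta$.** Now $\kappa\zeta\le\theta_R-\xi\zeta$. By (3.2),
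$$e_R+\frac{\zeta^2}2\ge\frac{3\zeta}4\cdot\frac{2\zeta-\kappa\zeta}{3-\theta_R}\ge\frac{3\zeta}4\left(1-\frac{3-2\zeta-\xi\zeta}{3-\theta_R}\right).$$
The last numerator is non-negative and the denominator is at least $2$. So the expression in parentheses is at least $\zeta-\frac12(1-\xi\zeta)\ge\zeta-\frac d2$. Substituting into (4.7),
$$g/k\ge\frac{d^2}2+\frac{\zeta^2}4-\frac{3\zeta d}8\ge\frac{d^2+\zeta^2}{16}\ge\frac1{32}.$$
Here we used $2\zeta d\le\zeta^2+d^2$, and then $d+\zeta=2-\xi\ge1$. ∎

*Proof of Claim 4.6.* For $r\ge0$, the density of $L-R$ at $r$ and at $-r$ is respectively
$$z_L(r)=\int_0^\infty p(y+r)q(y)\,dy,\qquad z_R(r)=\int_0^\infty p(y)q(y+r)\,dy.$$
Both functions equal $k$ at $0$ and are log-concave by Fact 3.2. Their integrals are $\rho$ and $\bar\rho$, and their first moments are $X$ and $Y$.

We compute their right derivatives at $0$. Recall that $p$ is Lipschitz on $[0,x]$ and $q$ is Lipschitz on $[0,1-x]$, and that each vanishes beyond its interval. Let $T=\min(x,1-x)$. If $x<1/2$, then for small $r$ the two integrals above run over $[0,T-r]$ and $[0,T]$, so
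$$z_L'(0)=\int_0^Tp'q-p(T)q(T),\qquad z_R'(0)=\int_0^Tpq'.$$
If $x>1/2$, the boundary term appears in $z_R'(0)$ instead. In both cases
$$z_L'(0)+z_R'(0)=-p(0)q(0)=-ab.$$

Put $\gamma_L=-z_L'(0)/k$ and $\gamma_R=-z_R'(0)/k$, so that $\gamma_L+\gamma_R=ab/k$. Log-concavity gives $z_L(r)\le ke^{-\gamma_Lr}$ and $z_R(r)\le ke^{-\gamma_Rr}$. By Lemma 3.3, the numbers $\theta_L=\gamma_L\rho/k$ and $\theta_R=\gamma_R\bar\rho/k$ are at most $1$ and satisfy the stated bounds on $X$ and $Y$.

The corresponding values of $\sigma_L$ and $\sigma_R$ are
$$\sigma_L=(\gamma_L+\ell)\rho/k,\qquad\sigma_R=(\gamma_R-\ell)\bar\rho/k.$$
By (4.4), $z_L(r)\le ke^{\ell r}$ and $z_R(r)\le ke^{-\ell r}$, with equality at $r=0$. Hence $\gamma_L\ge-\ell$ and $\gamma_R\ge\ell$, so $\sigma_L,\sigma_R\ge0$. Finally,
$$\bar\rho\,\sigma_L+\rho\,\sigma_R=\rho\bar\rho\,(\gamma_L+\gamma_R)/k=\xi\zeta.$$
The left side is a weighted average of $\sigma_L$ and $\sigma_R$, so one of them is at least $\xi\zeta$. ∎

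**Example 4.7.** If half of the players report $0$ and half report $1$, the Exponential Mechanism is uniform. The repaired mechanism puts mass $1/4$ on each endpoint and has density $1/(6\max(x,1-x)^3)$ in between. The two mechanisms have the same mean, here and on every input, because $U_f(0)=\bar s$.

**Remark 4.8.** The densities $p$ and $q$ are piecewise exponential with $O(n)$ pieces. After sorting the reports, $G(x)$ and $U_f(x)$ can therefore be evaluated in closed form with $O(n)$ real arithmetic operations and exponentials. Step 3 of Algorithm 4.2 can be carried out by bisection, with one evaluation for each bit of the output.

### 4.4 Applications

*Proof of Corollary 2.2.* Run Algorithm 4.2 to get $s\in[c_j,c_{j+1}]$, and round $s$ randomly to $c_j$ or $c_{j+1}$ so that the expectation is $s$. For every $i$, the function $|\cdot-c_i|$ is affine on $[c_j,c_{j+1}]$. So rounding does not change the expected distance to any allowed type, and truthfulness and expected welfare are preserved. The rounding does not look at the input, so privacy is preserved as well. ∎

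**Remark 4.9.** Let $h$ be a fixed continuous, convex, piecewise linear function. The proof of Theorem 4.3 applies without change to the global utility $w(\underline t,s)-h(s)$, since the density remains admissible and $h$ cancels from every ratio of densities. A linear $h$ makes the mechanism aim at another quantile. A sum of distances to fixed points makes it aim at one of Moulin's generalized medians [13].

## 5 The cost of universal truthfulness

**Theorem 5.1.** *Let $\varepsilon\le1$, $\varepsilon n\ge10^4$, and $\eta\le\frac14\sqrt{\varepsilon/n}$. If a moneyless mechanism $M$ for LINE-1-FAC with $n$ players is universally truthful, $(\varepsilon,\eta)$-differentially private, and $\delta$-efficient, then $\delta>\frac1{2500}\sqrt{n/\varepsilon}$.*

We do not assume that $M$ is anonymous. The idea is to move the players from $1$ to $0$ in blocks of about $1/\varepsilon$, so that the outcome travels across the interval. Whenever the outcome jumps over a point of the mechanism's range, the block responsible could have obtained that point by reporting it. Privacy allows each block only a constant number of such well-separated options on average. Efficiency requires about $n/\delta$ well-separated points in the range, and requires the crossing to be completed within about $\varepsilon\delta$ blocks. Hence $n/\delta=O(\varepsilon\delta)$.

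We use a standard observation (see [11]). In a deterministic truthful mechanism, players who share a type cannot gain by lying together. Indeed, if we restore their true reports one at a time, no step moves the outcome farther from that type. So merging groups of players into single players preserves truthfulness. Also, if $y$ is in the range of the mechanism, then the outcome is $y$ when everyone reports $y$.

**Lemma 5.2.** *Let $D$ be a deterministic truthful mechanism for three players, let $x\in[0,1]$, and let $y=D(x,x,x)$. If $D(0,0,1)\le y\le D(0,1,1)$, then $|D(0,x,1)-x|\le|y-x|$.*

*Proof of Theorem 5.1.* Let $\Delta=\sqrt{n/\varepsilon}$, and suppose that $\delta\le\Delta/2500$. Put
$$N=\lceil\sqrt{\varepsilon n}\,\rceil,\qquad B=\lceil1/\varepsilon\rceil,\qquad K=2\lfloor N/100\rfloor.$$
Then $N/100\le K\le N/50$ and $\Delta\le NB\le4\Delta$. For $0\le h\le K$, let $j_h=\lfloor n/2\rfloor+(h-K/2)B$. These indices lie in $[0,n]$, because $KB/2\le\Delta/25\le n/2500$. Let $\underline t^h$ be the input with the first $j_h$ players at $0$ and the rest at $1$.

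Choose disjoint open intervals $J_1,\dots,J_N\subset[1/4,3/4]$ of length $1/(2N)$, with centers $x_1,\dots,x_N$. For $h\in[K]$ and $i\in[N]$, let $\underline t^{h,i}$ have the first $j_{h-1}$ players at $0$, the next $B$ at $x_i$, and the rest at $1$.

Let $D$ be the random deterministic mechanism chosen by $M$, and let $y_i=D(x_i,\dots,x_i)$. Efficiency and Markov's inequality give
$$\begin{aligned}
\Pr[y_i\notin J_i]&\le4N\delta/n\le8\delta/\Delta,\\
\Pr[D(\underline t^0)<3/4]&\le4\delta/(KB)\le400\,\delta/\Delta,\\
\Pr[D(\underline t^K)>1/4]&\le4\delta/(KB-1)\le800\,\delta/\Delta.
\end{aligned}$$
So for each $i$, with probability at least $1/2$ none of these three events occurs. In that case some $h\in[K]$ satisfies $D(\underline t^h)\le y_i\le D(\underline t^{h-1})$. Applying Lemma 5.2 to the three groups of $\underline t^{h,i}$, we get $D(\underline t^{h,i})\in J_i$. Therefore
$$\sum_{h=1}^K\sum_{i=1}^N\Pr[M(\underline t^{h,i})\in J_i]\ge N/2.$$

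On the other hand, $\underline t^{h,i}$ differs from $\underline t^h$ in $B\le2/\varepsilon$ coordinates. By (3.1) and the disjointness of the intervals, the same sum is at most
$$\sum_{h=1}^K\sum_{i=1}^Ne^2\big(\Pr[M(\underline t^h)\in J_i]+B\eta\big)\le Ke^2(1+NB\eta)\le\frac{2e^2N}{50}<\frac N2.$$
This is a contradiction. ∎

The lemma is proved by the classical method of option sets (see, *e.g.*, [2]).

*Proof of Lemma 5.2.* By the observation above, $D(y,y,y)=y$. We first show that $D(0,y,y)=y$. Let $O=\{D(0,u,u):u\in[0,1]\}$. For every $u$, the outcome $D(0,u,u)$ is a point of $O$ nearest to $u$. In particular $O$ is closed, and it suffices to show that $y\in O$.

Truthfulness for a first player of type $0$ gives $D(0,y,y)\le D(y,y,y)=y$, while $D(0,1,1)\ge y$ by assumption. So if $y\notin O$, there are points $o_-<y<o_+$ of $O$ with no point of $O$ between them. Choose $u$ with
$$\frac{o_-+o_+}2<u<\frac{y+o_+}2.$$
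Then $D(0,u,u)=o_+$. Three players of type $u$ could jointly obtain $y$, so $D(u,u,u)\le u+|u-y|<o_+$. Thus the first player gains on the input $(0,u,u)$ by reporting $u$, a contradiction.

Hence $D(0,y,y)=y$, and truthfulness for a third player of type $1$ gives $D(0,y,1)\ge y$. The reflected argument, which uses $D(0,0,1)\le y$, gives $D(0,y,1)\le y$. So on the input $(0,x,1)$ the second player can obtain $y$, and the lemma follows from her truthfulness. ∎

## 6 Conclusions

On a line, the manipulability of the Exponential Mechanism can be removed without payments and at only a constant factor in efficiency. The repair relies on players evaluating lotteries by expected distance, and Theorem 5.1 shows that truthfulness for every fixing of the coins is far more costly.

Several questions remain. What is the best constant in Theorem 2.1, and is it larger than the best constant without incentives? Is there an analogue of (2.1) for Euclidean distance in the plane? Can a loss independent of the number of locations be achieved when players have explicit privacy costs, as in [5]?

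## A Omitted proofs

### A.1 Proof of Proposition 3.1

Let $j$ be the smallest integer that is at least $1/\varepsilon$ and has the same parity as $n$. Then $j\le n$ and $j\le3/\varepsilon$. Let $\underline t$ have the first $(n+j)/2$ players at $0$, and let $\underline t'$ have the first $(n-j)/2$ players at $0$, with the rest at $1$ in both cases.

The outcome $s$ loses $js$ on $\underline t$ and $j(1-s)$ on $\underline t'$. The two inputs differ in $j$ coordinates, so by (3.1),
$$1=\mathbb E[M(\underline t)]+\mathbb E[1-M(\underline t)]\le\mathbb E[M(\underline t)]+e^3\,\mathbb E[1-M(\underline t')]\le(1+e^3)\,\delta/j.$$
Hence $\delta\ge j/22\ge1/(22\varepsilon)$. ∎

### A.2 Proof of Lemma 3.3

Since $z$ has bounded support and $z(r)\le ke^{-\gamma r}$, there is a finite $T$ with $\int_0^Tke^{-\gamma r}\,dr=\rho$. Then $\theta=1-e^{-\gamma T}<1$.

Let $z_0(r)=ke^{-\gamma r}$ for $r\le T$, and $z_0(r)=0$ otherwise. The difference $z-z_0$ has integral zero, is non-positive before $T$, and is non-negative after $T$. Therefore
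$$\int r(z-z_0)\,dr=\int(r-T)(z-z_0)\,dr\ge0.$$
To compute the first moment of $z_0$, substitute $y=\rho^{-1}\int_0^rz_0$. On $[0,T]$ we have $z_0(r)=k(1-\theta y)$, so
$$\int rz_0(r)\,dr=\int_0^T\rho(1-y)\,dr=\frac{\rho^2}k\int_0^1\frac{1-y}{1-\theta y}\,dy=\frac{\rho^2}k\,\psi(\theta).\qquad∎$$
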